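# On the worst-case complexity of high-order regularization with step control

Claude

*Autonomous unpublished manuscript*

**Abstract** Birgin, Gardenghi, Martínez, and Santos (Optim Lett 14:815–838, 2020) proposed a $p$-th order regularization method that discards steps whose predicted decrease is too large and carries the regularization parameter over to the next iteration. They stated the evaluation complexity $O(\epsilon^{-(p+1)/p})$ for every $p$. We show that this statement fails for $p\ge4$ and we determine the correct exponent. For a fixed function that is bounded below and has a Lipschitz continuous $p$-th derivative, the method needs $O(\epsilon^{-\kappa_p})$ evaluations, where $\kappa_p=(p+1)/p$ for $p\le3$ and $\kappa_p=(p+1)^2/(4p)$ for $p\ge4$. Analytic functions of at most two variables attain this bound up to a logarithmic factor. For $p\ge4$, the examples use global minimizers of the models and a condition on the parameters that holds for the published choices with step control. For such parameters, $p=3$ is the unique best order in the worst case, and every order $p\ge4$ is worse than $p=2$. In the same setting, no bound in terms of the Lipschitz constant, the initial gap, and $\epsilon$ exists for $p\ge4$, even for quartic polynomials. A small change in the updating rule restores the exponent $(p+1)/p$.

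**Keywords** Unconstrained minimization · High-order models · Step control · Complexity · Lower bounds

## 1 Introduction

Nesterov and Polyak [12] proved in 2006 that cubic regularization finds a point with gradient norm at most $\epsilon$ within $O(\epsilon^{-3/2})$ evaluations, if the objective is bounded below and has a Lipschitz continuous Hessian. An adaptive version with inexact steps was analyzed in [6]. Taylor models of order $p$ were shown in [1] to give the bound $O(\epsilon^{-(p+1)/p})$. This exponent is attained by examples [5,7], and no method has a smaller one uniformly in the dimension [4]. For a fixed function, $O$ can be replaced by $o$ [9].

In [2], this theory was turned into a practical algorithm with two devices. The first is a *step control*. During the first $J$ trials of an iteration, a step that is too long or predicts too large a decrease is discarded without evaluating the objective, and the regularization parameter is increased. The second is a *warm start*. The first non-null parameter of an iteration is $\gamma_1<1$ times the last accepted one, and each further trial multiplies it by $\gamma_2>1$. The method with both devices, [2, Algorithm 4.1], was the most efficient one in the experiments of [2], which used $p=2$ and $p=3$. Theorem 2 of [2] states that it has complexity $O(\epsilon^{-(p+1)/p})$ for all $p$.

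The present work shows that the two devices interact when
$$\Gamma\stackrel{\rm def}{=}\gamma_1\gamma_2^{J-1}>1 .$$
This holds for the values $\gamma_1=0.5$, $\gamma_2=10$, and $J\in\{10,20\}$ used in [2]. The worst-case exponent is then
$$\kappa_p\stackrel{\rm def}{=}\frac{p+1}{p}\max\Big\{1,\frac{p+1}{4}\Big\}. \tag{1}$$

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| stated in [2] | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 |
| $\kappa_p$ | 2 | 3/2 | 4/3 | 25/16 | 9/5 | 49/24 |

Thus, the exponent is worse than that of cubic regularization from $p=4$ on, and worse than that of steepest descent from $p=6$ on. More precisely, we prove the following for functions that are bounded below.

- For a fixed function with Lipschitz continuous $p$-th derivative, the method needs $O(\epsilon^{-\kappa_p})$ evaluations, for all parameters and all admissible steps (Theorem 1). This confirms the exponents of [2] for $p\le3$ in the Lipschitz case.
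- Let $\Gamma>1$ and let the steps be global minimizers of the models. For $p\ge4$, the number of iterations is unbounded on a family of quartic polynomials with fixed initial gap and fixed $\epsilon$ (Theorem 2). For every $p$, one analytic function attains the exponent $\kappa_p$ up to a logarithmic factor (Theorem 3).
- The analysis in [2] assumes Taylor estimates only along the trial steps. Under that assumption, again with $\Gamma>1$ and global minimizers, convergence can be arbitrarily slow for every $p\ge3$ (Theorem 4).

The closest earlier works are [8] and [13]. They show that, for $p\ge3$, regularized models may have distant minimizers that produce unsuccessful iterations. This motivates a different pre-rejection rule in [8] and lowers the local order of convergence in [13]. Distant minimizers also drive our examples, but here they correctly predict a large decrease, and the damage comes from discarding them. Our upper bound uses the principle that, with Lipschitz continuous third derivatives, a violation of convexity reveals a large decrease. We take it from Carmon, Duchi, Hinder, and Sidford [3] and Hinder [11]; see also [10].

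Section 2 recalls the algorithm, Sect. 3 proves the upper bound, and Sect. 4 contains the examples. A corrected updating rule is given in Sect. 5, and Sect. 6 concludes.

**Notation** $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces. The paper [2] allows other norms, which we do not consider.

## 2 The algorithm with step control

Let $f:\mathbb R^n\to\mathbb R$ and let $T_p(x,s)$ be the Taylor polynomial of degree $p$ of $s\mapsto f(x+s)$. The regularized model and the predicted decrease are
$$m_p(x,s,\sigma)=T_p(x,s)+\frac{\sigma}{p+1}\|s\|^{p+1},\qquad \operatorname{pred}(x,s)=f(x)-T_p(x,s).$$
The method below is [2, Algorithm 4.1]. We leave out the case $J=0$, in which there is no step control.

**Algorithm A: Adaptive regularization with step control and warm start**

**Input.** A point $x^0$, integers $p,J\ge1$, positive numbers $\alpha,\eta_1,\eta_2,\sigma_{\rm low},\theta$, and $0<\gamma_1<1<\gamma_2$. Set $\sigma_0^{\rm ini}=\sigma_{\rm low}$ and $k\leftarrow0$.

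**Step 1.** The trial parameters are $\sigma_{k,0}=0$ and $\sigma_{k,j}=\gamma_2^{j-1}\sigma_k^{\rm ini}$ for $j\ge1$. Set $j\leftarrow0$.

**Step 2.** Find a trial step $s=s^{k,j}$ with
$$m_p(x^k,s,\sigma_{k,j})\le f(x^k)\quad\text{and}\quad\|\nabla_sm_p(x^k,s,\sigma_{k,j})\|\le\theta\|s\|^p. \tag{2}$$
If $j=0$ and this attempt fails, set $j\leftarrow1$ and repeat Step 2.

**Step 3.** If $j<J$ and
$$\operatorname{pred}(x^k,s)>\eta_1\max\{1,|f(x^k)|\}\quad\text{or}\quad\|s\|_\infty>\eta_2\max\{1,\|x^k\|_\infty\}, \tag{3}$$
set $j\leftarrow j+1$ and return to Step 2.

**Step 4.** If the condition
$$f(x^k+s)\le f(x^k)-\alpha\|s\|^{p+1} \tag{4}$$
fails, set $j\leftarrow j+1$ and return to Step 2.

**Step 5.** Set $j_k=j$, $\sigma_k=\sigma_{k,j}$, $s^k=s$, $x^{k+1}=x^k+s^k$, and
$$\sigma_{k+1}^{\rm ini}=\gamma_1\gamma_2^{\max\{0,j_k-1\}}\sigma_k^{\rm ini}. \tag{5}$$
Set $k\leftarrow k+1$ and return to Step 1.

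Rule (5) gives $\sigma_{k+1}^{\rm ini}=\gamma_1\sigma_k$ whenever $\sigma_k>0$. The first condition in (2) can be written as
$$\operatorname{pred}(x^k,s)\ge\frac{\sigma_{k,j}}{p+1}\|s\|^{p+1}. \tag{6}$$

A global minimizer of the model satisfies (2), and one exists if $\sigma_{k,j}>0$. We call a run *exact* if all its trial steps are global minimizers, the trial $j=0$ being abandoned when the model has none. Remark 2 shows that this last convention is immaterial. We write
$$N(\epsilon)=\min\{k\ge0:\|\nabla f(x^k)\|\le\epsilon\},$$
and $\Delta>0$ denotes an upper bound on $f(x^0)-\inf f$.

## 3 Well-definiteness and upper bounds

The first assumption below is the one made in [2].

**Assumption A1** There are $\xi_1,\xi_2\ge0$ such that every trial step $s=s^{k,j}$ satisfies
$$f(x^k+s)-T_p(x^k,s)\le\xi_1\|s\|^{p+1},\qquad\|\nabla f(x^k+s)-\nabla_sT_p(x^k,s)\|\le\xi_2\|s\|^p.$$

**Assumption L** The function $f$ is bounded below, and its $p$-th derivative is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

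By Taylor's theorem, Assumption L implies Assumption A1 with $\xi_1=\xi_2=L$. The first lemma collects what follows from the arguments of [2].

**Lemma 1** *Suppose that Assumption A1 holds, and let $\sigma_{\rm d}=(p+1)(\xi_1+\alpha)$. Then (4) holds whenever $\sigma_{k,j}\ge\sigma_{\rm d}$, every iteration terminates, and*
$$\sigma_k\le\max\{\gamma_2^{J-1}\sigma_k^{\rm ini},\gamma_2\sigma_{\rm d}\},\qquad\sigma_{k+1}^{\rm ini}\le\max\{\Gamma\sigma_k^{\rm ini},\gamma_1\gamma_2\sigma_{\rm d}\}. \tag{7}$$
*The first $N$ iterations use at most $(J+2+|\log_{\gamma_2}\gamma_1|)N+\log_{\gamma_2}\max\{1,\sigma_{\rm d}/\sigma_{\rm low}\}$ trials.*

*Proof* The first claim follows from (6) and Assumption A1. Hence, every trial with $j\ge J$ and $\sigma_{k,j}\ge\sigma_{\rm d}$ is accepted. If $j_k\le J$, then $\sigma_k\le\gamma_2^{J-1}\sigma_k^{\rm ini}$. If $j_k>J$, then trial $j_k-1$ failed at Step 4, so $\sigma_k<\gamma_2\sigma_{\rm d}$. With (5), this gives (7).

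By induction, $\sigma_N^{\rm ini}\le\gamma_2^{JN}\max\{\sigma_{\rm low},\sigma_{\rm d}\}$. By (5), $\sigma_N^{\rm ini}=\sigma_{\rm low}\gamma_1^N\gamma_2^S$, where $S=\sum_{k<N}\max\{0,j_k-1\}$. The number of trials is at most $S+2N$, and the last claim follows by taking logarithms. □

Theorem 2 of [2] rests on [2, Lemma 6], which asserts that $\sigma_k\le\gamma_2^{J-1}\max\{\sigma_{\rm low},\sigma_{\rm d}\}$. The proof of that lemma accounts for the increases made by Step 3 within one iteration, but not for those inherited through $\sigma_k^{\rm ini}$. When $\Gamma>1$, inequality (7) allows them to accumulate, so a different argument is needed.

In the rest of this section, we use the notation
$$\Delta_k=f(x^k)-f(x^{k+1}),\qquad\sigma_*=2(p+1)(L+\alpha+\theta),\qquad c_1=\alpha/\sigma_* .$$

**Lemma 2** *Suppose that Assumption L holds. A trial step $s$ with parameter $\sigma\ge\sigma_*$ satisfies (4) and*
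$$f(x^k)-f(x^k+s)\ge\frac12\operatorname{pred}(x^k,s)\ge\frac{\sigma\|s\|^{p+1}}{2(p+1)},\qquad\|\nabla f(x^k+s)\|\le2\sigma\|s\|^p. \tag{8}$$
*Moreover, every iteration with $\|\nabla f(x^{k+1})\|>\epsilon$ satisfies*
$$\Delta_k\ge\frac{c_1}{2}\,\epsilon\|s^k\|\ge\frac{c_1}{4}\,\frac{\epsilon^{(p+1)/p}}{\max\{\sigma_k,\sigma_*\}^{1/p}}. \tag{9}$$

*Proof* If $\sigma\ge\sigma_*$, then (6) gives $L\|s\|^{p+1}\le\frac12\operatorname{pred}(x^k,s)$. This proves the first part of (8), which implies (4). For any $\sigma\ge0$, condition (2) gives $\|\nabla f(x^k+s)\|\le(L+\theta+\sigma)\|s\|^p$, which proves the second part.

Let $\tilde\sigma=\max\{\sigma_k,\sigma_*\}$. The last estimate gives $\epsilon<2\tilde\sigma\|s^k\|^p$. We also have $\Delta_k\ge c_1\tilde\sigma\|s^k\|^{p+1}$, by (4) if $\sigma_k<\sigma_*$ and by (8) otherwise. These two inequalities imply (9). □

The next lemma says that a function that is bounded below is almost convex at short distances within a level set. It is a variant of [3, Lemma 5] and [11, Lemma 3]. The restriction $q\le3$ is the source of the threshold in (1). It reflects the fact that a polynomial of degree at most three is convex if it is bounded below, whereas a quartic need not be.

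**Lemma 3** *Let $q\in\{1,2,3\}$, $\Lambda\ge2$, and $x,y\in\mathbb R^n$. Suppose that $f$ is bounded below and that its $q$-th derivative is $M$-Lipschitz on $\{x+t(y-x):|t|\le\Lambda\}$. Then*
$$f(y)-f(x)-\nabla f(x)^T(y-x)\ge-\frac{f(y)-\inf f}{\Lambda-1}-M\Lambda^2\|y-x\|^{q+1}.$$

*Proof* Let $g(t)=f(x+t(y-x))-\inf f\ge0$ and $\mu=M\|y-x\|^{q+1}$. The divided differences of $g$ of order $q+1$ on $[-\Lambda,\Lambda]$ are at most $\mu$ in absolute value. Define
$$G(t)=g[0,0,t]=\frac{g(t)-g(0)-tg'(0)}{t^2}\ge-\frac{g(0)+tg'(0)}{t^2}.$$
We must bound $c=G(1)$ from below. Note that $g(0)+g'(0)=g(1)-c$.

If $q=1$, then $c\ge-\mu$. If $q=2$, then, using $g(0)\ge0$,
$$c=G(\Lambda)-(\Lambda-1)\,g[0,0,1,\Lambda]\ge-\frac{g(1)-c}{\Lambda}-(\Lambda-1)\mu,$$
so $c\ge-g(1)/(\Lambda-1)-\Lambda\mu$. If $q=3$, linear interpolation of $G$ at $\pm\Lambda$ gives
$$c=\frac{(\Lambda+1)G(\Lambda)+(\Lambda-1)G(-\Lambda)}{2\Lambda}-(\Lambda^2-1)\,g[0,0,1,-\Lambda,\Lambda]\ge-\frac{g(1)-c}{\Lambda^2}-(\Lambda^2-1)\mu,$$
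so $c\ge-g(1)/(\Lambda^2-1)-\Lambda^2\mu$. □

We can now show that a rejection at a large parameter is followed by a decrease of fixed size.

**Lemma 4** *Suppose that Assumption L holds, and let $q=\min\{p,3\}$. There are $c_0>0$ and $C_1\ge\max\{\sigma_*,\sigma_{\rm low}\}$, depending only on $L$, $\Delta$, and the parameters of the algorithm, with the following property. Let the $q$-th derivative of $f$ be $M$-Lipschitz on the closed unit ball around $x^k$, where $M\ge1$, and set*
$$\bar\sigma=C_1M^{(p+1)/(q+1)}.$$
*If $j_k\ge2$ and $\sigma_k\ge\gamma_2\bar\sigma$, then $j_k\le J$ and $\Delta_k\ge c_0$.*

*Proof* Let $\Lambda=2+8\Delta/\eta_1$ and $r=(2(p+1)\Delta/\bar\sigma)^{1/(p+1)}$. Since $M\ge1$ and $Mr^{q+1}$ does not depend on $M$, we can choose $C_1$ so that
$$r\le\eta_2,\qquad(2\Lambda+1)r\le1,\qquad M\Lambda^2(2r)^{q+1}\le\eta_1/8 .$$

Let $s$ be the last rejected trial step. Its parameter is $\sigma_k/\gamma_2\ge\bar\sigma$. Put $B=f(x^k)-f(x^k+s)\le\Delta$. By (8),
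$$\sigma_k\|s^k\|^{p+1}\le2(p+1)\Delta_k,\qquad\sigma_k\|s\|^{p+1}\le2(p+1)\gamma_2B, \tag{10}$$
so both steps have norm at most $r$. The step $s$ satisfies (4) and $\|s\|_\infty\le\eta_2$. It was therefore rejected by the first test in (3). Hence $j_k\le J$ and, by (8), $B>\eta_1/2$.

Apply Lemma 3 with $x=x^k+s^k$ and $y=x^k+s$. The segment involved lies in the unit ball around $x^k$, and the two error terms add up to at most $\eta_1/4$. By (8) and (10),
$$\frac B2\le B-\frac{\eta_1}{4}\le\Delta_k+2\sigma_k\|s^k\|^p\big(\|s^k\|+\|s\|\big)\le\Delta_k+4(p+1)\Big(\Delta_k+\Delta_k^{\frac p{p+1}}(\gamma_2B)^{\frac1{p+1}}\Big).$$
If $\Delta_k\le B$, the right-hand side is at most $9(p+1)\Delta_k^{p/(p+1)}(\gamma_2B)^{1/(p+1)}$, and so
$$\Delta_k\ge\frac{B}{\gamma_2(18(p+1))^2}.$$
This inequality also holds if $\Delta_k>B$. Since $B>\eta_1/2$, the proof is complete. □

**Theorem 1** *Suppose that Assumption L holds. Then, for all $\epsilon\in(0,1]$, every run of Algorithm A reaches a point with $\|\nabla f(x^k)\|\le\epsilon$ within $C\epsilon^{-\kappa_p}$ iterations and functional evaluations. If $p\le3$, the constant $C$ depends only on $L$, $\Delta$, and the parameters of the algorithm. If $p\ge4$, it also depends on $\|\nabla^if(x^0)\|$ for $4\le i\le p$.*

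*Proof* Suppose that $\|\nabla f(x^k)\|>\epsilon$ for $k=0,\dots,K$. By (9), $\sum_{k<K}\|s^k\|\le2\Delta/(c_1\epsilon)$. The unit balls around these iterates therefore lie within distance $\varrho=1+2\Delta/(c_1\epsilon)$ of $x^0$. Thus, Lemma 4 applies to all of them with
$$M=1+L\quad\text{if }p\le3,\qquad M=1+\sum_{i=4}^p\|\nabla^if(x^0)\|\varrho^{i-4}+L\varrho^{p-3}\quad\text{if }p\ge4.$$
In the first case $\bar\sigma=O(1)$, and in the second $\bar\sigma=O(\epsilon^{-(p-3)(p+1)/4})$.

We divide the iterations $k<K$ into three classes.

(a) Those with $\sigma_k\le\gamma_2\bar\sigma$. By (9), there are at most $(4\Delta/c_1)(\gamma_2\bar\sigma)^{1/p}\epsilon^{-(p+1)/p}=O(\epsilon^{-\kappa_p})$ of them.

(b) Those with $\sigma_k>\gamma_2\bar\sigma$ and $j_k\ge2$. By Lemma 4, there are at most $\Delta/c_0$ of them.

(c) Those with $\sigma_k>\gamma_2\bar\sigma$ and $j_k=1$.

To count class (c), let $\nu_k$ be the least integer $\nu\ge0$ with $\gamma_1^\nu\sigma_k^{\rm ini}\le\gamma_2\bar\sigma$. Then $\nu_0=0$. An iteration of class (a) does not increase $\nu_k$, since either $\sigma_k=0$ and $\sigma_{k+1}^{\rm ini}=\gamma_1\sigma_k^{\rm ini}$, or $\sigma_{k+1}^{\rm ini}=\gamma_1\sigma_k\le\gamma_2\bar\sigma$. An iteration of class (b) has $j_k\le J$, so it increases $\nu_k$ by at most $\bar\nu=\lceil J\log\gamma_2/|\log\gamma_1|\rceil$. An iteration of class (c) decreases $\nu_k$ by one. Hence class (c) has at most $\bar\nu\Delta/c_0$ elements.

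This proves $K=O(\epsilon^{-\kappa_p})$. The bound on the evaluations follows from Lemma 1. □

If the iterates are bounded, $M$ can be chosen independently of $\epsilon$. The same proof then gives the exponent $(p+1)/p$ for every $p$, with a constant that depends on $M$. Theorem 2 below shows that this dependence cannot be dropped.

## 4 Examples of slow convergence

Throughout this section we assume that $\Gamma>1$, and we fix $\tau\in(0,1/2)$ such that
$$\Gamma(1-\tau)^2\ge1+\tau. \tag{11}$$
The parameters of the algorithm are otherwise arbitrary. In the two-dimensional examples, the iterates move along the axis $x_2=0$ and pass closer and closer to a region where $f$ is much smaller. The step control raises $\sigma$ until the minimizer of the model no longer lies in that region.

A step $s\in\mathbb R^2$ is *horizontal* if $s_2=0$. Let $x=(t,0)$ with $|f(x)|\le1$. We call $\omega>0$ a *threshold at $x$* if, for every $\sigma\ge0$ and every global minimizer $s$ of $m_p(x,\cdot,\sigma)$, the following hold.

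- **(T1)** If $\sigma\le(1-\tau)\omega$, then $\operatorname{pred}(x,s)>\eta_1$.
- **(T2)** If $s$ is not horizontal, then $\operatorname{pred}(x,s)>\eta_1$ and $\sigma<(1+\tau)\omega$.

**Lemma 5** *In an exact run, let $\omega_k$ be a threshold at $x^k$, and suppose that*
$$\sigma_k^{\rm ini}\ge\gamma_1(1-\tau)^2\omega_k. \tag{12}$$
*Then $s^k$ is horizontal and $\sigma_k>(1-\tau)\omega_k$. If $\omega_{k+1}\le\omega_k/(1-\tau)$, then (12) also holds at iteration $k+1$.*

*Proof* If $j_k\ge J$, then (11) and (12) give $\sigma_k\ge(1+\tau)\omega_k$, and $s^k$ is horizontal by (T2). If $j_k<J$, then $s^k$ passed Step 3, so $\operatorname{pred}(x^k,s^k)\le\eta_1$. Both claims then follow from (T1) and (T2). Finally, $\sigma_{k+1}^{\rm ini}=\gamma_1\sigma_k>\gamma_1(1-\tau)\omega_k\ge\gamma_1(1-\tau)^2\omega_{k+1}$. □

### 4.1 Quartic polynomials

For a quartic polynomial and $p\ge4$, the Taylor model equals the function, so $L=\xi_1=\xi_2=0$. The next result therefore contradicts [2, Theorem 2].

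**Theorem 2** *Let $p\ge4$ and $\Gamma>1$. There are $\Delta>0$, $\epsilon_0>0$, and $x^0\in\mathbb R^2$, depending only on the parameters of the algorithm, with the following property. For every $K\in\mathbb N$ there is a coercive quartic polynomial $f$ with $f(x^0)-\inf f\le\Delta$ on which every exact run has $N(\epsilon_0)>K$.*

*Proof* Choose $\rho\in(0,1/2)$ with $(1+\rho)^2(1-\rho)^{-(p+1)}\le1+\tau/2$. This implies $(1-\rho)^{p+1}\ge1-\tau$. Choose
$$D>\max\{(4+2\eta_1)/\tau,\;2\rho^{-(p+1)}\},$$
and define $X>0$ by $(p+1)D/X^{p+1}=\sigma_{\rm low}$. Given $K$, let $\delta=(1-2\rho)^KX$, $\bar x=(0,\delta)$, and
$$f(x)=\frac{(x_1-X)^2}{4X^2}+\frac{D\,x_2^2}{\rho^2\delta^4}\Big(\|x-\bar x\|^2-\rho^2\delta^2\Big),\qquad x^0=(-X,0).$$
This polynomial is coercive. Let $\mathcal B$ be the closed disc with center $\bar x$ and radius $\rho\delta$. The second term of $f$ vanishes on the axis and is positive at all other points outside $\mathcal B$. It equals $-D$ at $\bar x$ and is at least $-(1+\rho)^2D$ on $\mathcal B$. Since $f(x^0)=1$, we may take $\Delta=1+3D$.

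Let $x=(t,0)$ with $-X\le t\le0$, so that $1/4\le f(x)\le1$, and let $d=\|x-\bar x\|\ge\delta$. We claim that $\omega=(p+1)D/d^{p+1}$ is a threshold at $x$.

If $\sigma\le(1-\tau)\omega$, then $m_p(x,\bar x-x,\sigma)\le f(x)-\tau D$. Every global minimizer then has predicted decrease at least $\tau D>\eta_1$, which is (T1).

Now let $s$ be a global minimizer that is not horizontal. Then $x+s\in\mathcal B$, since otherwise $(s_1,0)$ would give a smaller model value. Hence $\|s\|\ge(1-\rho)d$, and (6) gives
$$\frac\sigma\omega(1-\rho)^{p+1}D\le\operatorname{pred}(x,s)\le1+(1+\rho)^2D.$$
It follows that $\sigma/\omega\le1+\tau/2+2/D<1+\tau$. If $\sigma>(1-\tau)\omega$, it also follows that $\operatorname{pred}(x,s)\ge D/4>\eta_1$. Together with (T1), this proves (T2).

We show by induction on $k\le K$ that $x^k=(t_k,0)$ with $-X\le t_k\le-(1-2\rho)^kX$, and that (12) holds. Here $d_k$ and $\omega_k$ are the values of $d$ and $\omega$ at $x^k$. The case $k=0$ holds because $\omega_0\le\sigma_{\rm low}$.

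Assume the claim for some $k<K$. By Lemma 5, $s^k$ is horizontal and $\sigma_k>\omega_k/2$. Since $f\ge0$ on the axis, $\operatorname{pred}(x^k,s^k)\le1$. Then (6) gives
$$\|s^k\|\le(2/D)^{1/(p+1)}d_k\le\rho d_k .$$
Therefore $d_{k+1}\ge(1-\rho)d_k$ and $\omega_{k+1}\le\omega_k/(1-\tau)$, so (12) is preserved. As $|t_k|\ge\delta$, we have $d_k\le2|t_k|$ and hence $t_{k+1}\le(1-2\rho)t_k$. Also $t_{k+1}\ge t_k$, because $f$ does not increase. This completes the induction.

For all $k\le K$ we obtain $\|\nabla f(x^k)\|=(X-t_k)/(2X^2)>1/(2X)$. The theorem follows with $\epsilon_0=1/(2X)$. □

### 4.2 Sharpness of the exponent

Along the axis we now use the slowly decreasing analytic function
$$\varphi(t)=h(t/R),\qquad h(t)=-\frac2\pi\arctan(\operatorname{arsinh}t),$$
where $R\ge1$ will be chosen later. We have $|h|<1$ and
$$h'(t)=-\frac2\pi\,(1+t^2)^{-1/2}\,(1+\operatorname{arsinh}^2t)^{-1}.$$
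Thus $|h'|\le1$, and $|h'|$ is strictly decreasing on $[0,\infty)$. All derivatives of $\log|h'|$ of positive order are bounded, so each $|h^{(i)}|$, $i\ge1$, is at most a constant times $|h'|$.

Let $\Phi_t(u)$ be the Taylor polynomial of degree $p$ of $u\mapsto\varphi(t+u)$. The last property shows that, for any fixed $U>0$ and all sufficiently large $R$,
$$\tfrac12|\varphi'(t)|\le-\Phi_t'(u)\le\tfrac32|\varphi'(t)|\qquad\text{for all }t\in\mathbb R\text{ and }|u|\le U. \tag{13}$$

The following lemma converts a bound on the step lengths into an iteration count.

**Lemma 6** *Let $e\ge0$, $C>0$, and $t_0=0$, and suppose that, for all $k$,*
$$0\le t_{k+1}-t_k\le C\big(|\varphi'(t_k)|\,(1+t_k)^{-e}\big)^{1/p}.$$
*Then there is $c>0$ such that, for all small $\epsilon>0$, the inequality $|\varphi'(t_k)|\le\epsilon$ implies $k\ge c\,(\epsilon\log^2\epsilon)^{-(p+1+e)/p}$.*

*Proof* Let $X>0$ solve $|\varphi'(X)|=\epsilon$. As $\epsilon\to0$, $X$ has exact order $(\epsilon\log^2\epsilon)^{-1}$, and $|\varphi'(X/2)|=O(1/X)$. The inequality $|\varphi'(t_k)|\le\epsilon$ means $t_k\ge X$. The increments are bounded, so for small $\epsilon$ an earlier term lies in $[X/2,3X/4]$. From that term on, every increment is $O(X^{-(1+e)/p})$. Covering the remaining distance takes at least a constant times $X^{1+(1+e)/p}$ steps. □

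Across the axis we use one of the polynomials
$$P(w)=Dw^2(1-w)\quad(p\ge3)\qquad\text{or}\qquad P(w)=Dw^2(1-w)(3-w)\quad(p\ge4). \tag{14}$$
In both cases $\deg P\le p$, $P(w)\ge0$ for $w\le1$, and $P(w)\ge Dw^2/2$ for $|w|\le1/2$. The number
$$\lambda_*=\max_{w\ne0}\frac{-P(w)}{|w|^{p+1}}$$
is positive, is proportional to $D$, and is attained at some $w_*>1$. We fix $D\ge4$ so large that $\tau\lambda_*>1+\eta_1$ and $\lambda_*>2^{p+2}\eta_1$. We then define $\beta>0$ by $(p+1)\lambda_*\beta^{p+1}=\sigma_{\rm low}$.

**Lemma 7** *There is $\zeta>0$ with the following property. Let $x=(t,0)$, $|f(x)|\le1$, and $b>0$. Suppose that*
$$T_p(x,z/b)-f(x)=P(z_2)+E(z),\qquad E(z)=E_0(z_1)+z_2^2E_1(z),$$
*where $E_0$ and $E_1$ are polynomials whose coefficients are at most $\zeta$ in absolute value. Then $\omega=(p+1)\lambda_*b^{p+1}$ is a threshold at $x$. A global minimizer $s$ of $m_p(x,\cdot,\sigma)$ satisfies $\|s\|>1/(2b)$ if it is not horizontal. It satisfies $\|s\|<1/(2b)$ if it is horizontal and $\sigma>(1-\tau)\omega$.*

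*Proof* Since $\deg E\le p$, we can choose $\zeta$ so that $|E_1(z)|\le1$ for $\|z\|\le1/2$ and $|E(z)|\le\|z\|^{p+1}$ for $\|z\|\ge1/2$. Put $\lambda=\lambda_*\sigma/\omega$. The point $z=bs$ is a global minimizer of
$$\tilde m(z)=P(z_2)+E(z)+\lambda\|z\|^{p+1}.$$
We have $\tilde m(z)\le\tilde m(0)=0$ and $\operatorname{pred}(x,s)=-\tilde m(z)+\lambda\|z\|^{p+1}$.

If $\lambda\le(1-\tau)\lambda_*$, then $\tilde m(z)\le\tilde m(0,w_*)\le(1-\tau\lambda_*)w_*^{p+1}<-\eta_1$. This proves (T1).

Let $z_2\ne0$. If $\|z\|\le1/2$, then $\tilde m(z)-\tilde m(z_1,0)\ge(D/2-1)z_2^2>0$, which is impossible. Thus $\|z\|>1/2$, and
$$0\ge\tilde m(z)\ge(\lambda-\lambda_*-1)\|z\|^{p+1}.$$
Hence $\lambda\le\lambda_*+1<(1+\tau)\lambda_*$. If $\lambda>(1-\tau)\lambda_*$, we also have $\operatorname{pred}(x,s)\ge\lambda\|z\|^{p+1}>2^{-p-2}\lambda_*>\eta_1$. Together with (T1), this proves (T2).

Finally, let $z_2=0$ and $\lambda>(1-\tau)\lambda_*$, so that $\lambda>1$. Then $\|z\|\ge1/2$ would give $\tilde m(z)\ge(\lambda-1)\|z\|^{p+1}>0$, which is impossible. □

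Suppose, in addition, that $f(\cdot,0)=\varphi$, that $b\ge\beta$, and that (13) holds with $U\ge1/(2\beta)$. A horizontal global minimizer $(u,0)$ satisfies $\sigma|u|^{p-1}u=-\Phi_t'(u)$. If $\sigma>(1-\tau)\omega$, Lemma 7 and (13) therefore give
$$0<u<\frac1{2b},\qquad\tfrac12|\varphi'(t)|\le\sigma u^p\le\tfrac32|\varphi'(t)|. \tag{15}$$

**Theorem 3** *Let $p\ge1$ and $\Gamma>1$. There are $c>0$ and a real-analytic function of at most two variables, satisfying Assumption L, such that every exact run started at the origin has*
$$N(\epsilon)\ge c\,(\epsilon\log^2\epsilon)^{-\kappa_p}$$
*for all sufficiently small $\epsilon>0$.*

*Proof* If $p\le3$, take $f=h$ on $\mathbb R$. By (4), a step $u$ accepted at $t\ge0$ satisfies $u\ge0$ and $\alpha u^{p+1}\le h(t)-h(t+u)\le|h'(t)|u$. Lemma 6 with $e=0$ and $R=1$ gives the result.

Let $p\ge4$. Take the quartic polynomial $P(w)=\sum_{i=2}^4a_iw^i$ in (14), put $a=(p-3)/4$, and define
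$$f(x)=\varphi(x_1)+P\Big(\beta x_2\big(1+\|x\|^2/R^2\big)^{a/2}\Big). \tag{16}$$
This function is analytic and bounded below. On the axis, $f(t,0)=\varphi(t)$ and $\nabla f(t,0)=(\varphi'(t),0)$.

*Smoothness.* The second term of (16) equals $\sum_{i=2}^4a_i(\beta R)^iF_i(x/R)$, where $F_i(y)=y_2^i(1+\|y\|^2)^{ia/2}$. The derivatives of $F_i$ of order $p+1$ are $O\big((1+\|y\|)^{i(1+a)-p-1}\big)$. They are bounded because $i(1+a)=i(p+1)/4\le p+1$. Hence Assumption L holds, with $L=O(1/R)$.

*Thresholds.* Let $x=(t,0)$ and $b=\beta(1+t^2/R^2)^{a/2}\ge\beta$. Then
$$f(x+z/b)=\varphi(t+z_1/b)+P\big(z_2\Theta(z)\big),\qquad\Theta(z)=\big(1+e_1z_1+e_2\|z\|^2\big)^{a/2},$$
where
$$e_1=\frac{2t}{b(R^2+t^2)},\qquad e_2=\frac1{b^2(R^2+t^2)}.$$
We have $|e_1|\le(\beta R)^{-1}$, $0<e_2\le(\beta R)^{-2}$, and
$$P(z_2\Theta)-P(z_2)=z_2^2\sum_{i=2}^4a_iz_2^{i-2}(\Theta^i-1).$$
Since $\deg P\le p$, the Taylor polynomial has the form required in Lemma 7. The coefficients of $E_0$ and $E_1$ are $O(1/R)$, uniformly in $t$. Thus, for large $R$,
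$$\omega(t)=\sigma_{\rm low}\big(1+t^2/R^2\big)^{a(p+1)/2}$$
is a threshold at $(t,0)$ for every $t$, and (15) holds. Moreover, $|(\log\omega)'|\le a(p+1)/(2R)$. Enlarging $R$, we obtain $\omega(t+u)\le\omega(t)/(1-\tau)$ whenever $|u|\le1/(2\beta)$. We fix such an $R$.

*The run.* Condition (12) holds for $k=0$, because $\omega(0)=\sigma_{\rm low}$. By Lemma 5, (15), and induction, all iterates have the form $x^k=(t_k,0)$, with $\sigma_k>\omega(t_k)/2$ and
$$0<t_{k+1}-t_k\le\big(3|\varphi'(t_k)|/\omega(t_k)\big)^{1/p}.$$
Lemma 6 applies with $e=a(p+1)$, and $(p+1+e)/p=(p+1)^2/(4p)=\kappa_p$. □

**Remark 1** For $p\ge4$, the function (16) is also slow for a wider class of methods. Consider any method that starts at the origin, moves by global minimizers of $m_p(x^k,\cdot,\sigma_k)$, and never takes a step whose predicted decrease exceeds $\eta_1\max\{1,|f(x^k)|\}$. By (T1) and (T2), its steps are horizontal and have $\sigma_k>(1-\tau)\omega(t_k)$. The lower bound of Theorem 3 then follows from (15) and Lemma 6, however the parameters $\sigma_k$ are chosen.

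### 4.3 Taylor estimates along the trial steps only

Theorem 1 uses the smoothness of $f$ away from the trial points. The next result shows that this is necessary, even for $p=3$.

**Theorem 4** *Let $p\ge3$ and $\Gamma>1$, and let $\psi:(0,1]\to(0,\infty)$ be nonincreasing. There are a bounded function $f\in C^\infty(\mathbb R^2)$ and an exact run on $f$ such that Assumption A1 holds with $\xi_1=\xi_2=1$ and $N(\epsilon)\ge\psi(\epsilon)$ for all sufficiently small $\epsilon>0$.*

*Proof* Take the cubic polynomial $P$ in (14), and let $\vartheta=(1-\tau)^{-1/(p+1)}>1$. We will choose $b_0=\beta$ and $b_{k+1}\in\{b_k,\vartheta b_k\}$. Starting at the origin, we perform iteration $k$, with exact steps, on the function
$$f_k(x)=\varphi(x_1)+P(b_kx_2).$$
At the end we merge these functions into one.

For large $R$, each $f_k$ satisfies the inequalities of Assumption A1 at all points and for all steps with $\xi_1=\xi_2=1$. Lemma 7 applies with $E_1=0$ and gives the thresholds $\omega_k=(p+1)\lambda_*b_k^{p+1}$. By Lemmas 1 and 5, every iteration terminates, (12) always holds, and $x^k=(t_k,0)$. The increments $u_k=t_{k+1}-t_k$ satisfy (15). The trial $j=0$ is always abandoned, because its model is unbounded below.

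*Trial points off the axis.* Let $s=s^{k,j}$, $j\ge1$, be a trial step that is not horizontal, and let $z=b_ks$. By (6) and (12),
$$\gamma_1(1-\tau)^2\lambda_*\|z\|^{p+1}\le|P(z_2)|+|E_0(z_1)|.$$
The polynomials on the right have degree at most $p$ and bounded coefficients. Hence $\|z\|\le Z$ for some $Z\ge1$ that does not depend on $k$, on $R$, or on the sequence $(b_k)$. Take $R$ so large that (13) holds with $U=Z/\beta$.

Stationarity gives $\sigma_{k,j}\|s\|^{p-1}s_1=-\Phi_{t_k}'(s_1)$. Using (13), (15), and $\|s\|>1/(2b_k)$, we obtain
$$0<\frac{s_1}{u_k}\le3\,\frac{\sigma_k}{\sigma_k^{\rm ini}}\,(2b_ku_k)^{p-1}.$$
By (7), (12), and $\omega_k\ge\sigma_{\rm low}$, the ratio $\sigma_k/\sigma_k^{\rm ini}$ is bounded in terms of the parameters. By (15),
$$(b_ku_k)^p\le\frac{3b_k^p}{R\,\omega_k}\le\frac{3}{R(p+1)\lambda_*\beta}.$$
We can therefore fix $R$, independently of $(b_k)$, so that $0<s_1<u_k/2$ always holds.

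*Choice of $b_k$.* We proceed in stages $i=1,2,\dots$. Stage $i$ begins with $n_i$ iterations in which $b_{k+1}=\vartheta b_k$. After that, $b_k$ is kept constant until $t_k$ has increased by at least one more unit.

Each stage is finite. Indeed, while $b_k$ is constant, (T2) and (15) show that every trial with large $\sigma$ is horizontal, with length and predicted decrease $O(\sigma^{-1/p})$. Hence there is $\hat\sigma$ such that every trial with $\sigma\ge\hat\sigma$ is accepted. It follows that $\sigma_k\le\max\{\sigma_k^{\rm ini},\gamma_2\hat\sigma\}$, so $\sigma_k$ stays bounded. By (15), $u_k$ is then bounded away from zero as long as $t_k$ stays bounded, and the stage ends. In particular, $t_k\to\infty$.

Since $u_k<1/(2b_k)$, each stage increases $t_k$ by at most
$$C_0=\frac{\vartheta}{2\beta(\vartheta-1)}+1+\frac1{2\beta},$$
whatever the numbers $n_i$ are. Let $\epsilon_i=|\varphi'(C_0i)|$, which decreases to zero, and choose $n_i\ge\psi(\epsilon_{i+1})$. Until the end of stage $i$ we have $|\varphi'(t_k)|\ge\epsilon_i$. Thus, for $\epsilon_{i+1}\le\epsilon<\epsilon_i$, at least $n_i\ge\psi(\epsilon)$ iterations are needed to reach $|\varphi'(t_k)|\le\epsilon$.

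*A single function.* Since $t_k\to\infty$, there is a smooth function $b:\mathbb R\to(0,\infty)$ that equals $b_k$ near $[t_k,t_k+u_k/2]$ for every $k$. Let $\tilde P$ be smooth, compactly supported, and equal to $P$ on $[-Z-1,Z+1]$. Define
$$f(x)=\varphi(x_1)+\tilde P\big(b(x_1)x_2\big).$$
This function is smooth and bounded. It coincides with $f_k$ near $x^k$ and near every trial point of iteration $k$ that is off the axis. On the axis it has the same values and gradients as $f_k$. Hence the sequence constructed above is an exact run on $f$, and Assumption A1 holds along it. □

**Remark 2** The examples do not depend on abandoning the trial $j=0$ when the model has no global minimizer. One can instead supply a step that satisfies (2) and is discarded at Step 3. For the function (16), take a global minimizer of $m_p(x^k,\cdot,\sigma)$ with $\sigma=\min\{\theta,(1-\tau)\omega(t_k)\}$; it satisfies (2) for the null parameter and is discarded by (T1). In Theorem 4, take $s=(0,v)$ with $v>0$ large; since $P$ is cubic and $\tilde P$ has compact support, this step also satisfies the inequalities of Assumption A1. In Theorem 2 a global minimizer always exists.

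## 5 An updating rule that restores the classical bound

The loss of complexity is caused by passing on increases that were due to the step control. Let $\ell_k$ be the number of trials with $j\ge1$ in iteration $k$ that reach Step 4 and fail there. We propose to replace (5) by
$$\sigma_{k+1}^{\rm ini}=\gamma_1\gamma_2^{\ell_k}\sigma_k^{\rm ini}. \tag{17}$$
The two rules agree in every iteration in which Step 3 discards no trial with $j\ge1$.

**Theorem 5** *Suppose that Assumption A1 holds and that $f$ is bounded below. Suppose also that either (17) is used, or (5) is used and $\Gamma\le1$. Then $\sigma_k\le\sigma_{\max}\stackrel{\rm def}{=}\gamma_2^J\max\{\sigma_{\rm low},\sigma_{\rm d}\}$ for all $k$, and*
$$N(\epsilon)\le1+\frac{\Delta}{\alpha}\left(\frac{\xi_2+\theta+\sigma_{\max}}{\epsilon}\right)^{(p+1)/p}.$$
*The number of functional evaluations is $O(N(\epsilon)+1)$.*

*Proof* We first show that $\sigma_{k+1}^{\rm ini}\le\max\{\sigma_k^{\rm ini},\gamma_2\sigma_{\rm d}\}$. For rule (5) with $\Gamma\le1$, this follows from (7). For rule (17), it is clear if $\ell_k=0$. If $\ell_k\ge1$, the last failure at Step 4 has an index $j\ge\ell_k$ and $\sigma_{k,j}<\sigma_{\rm d}$, so $\gamma_2^{\ell_k}\sigma_k^{\rm ini}<\gamma_2\sigma_{\rm d}$.

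Thus $\sigma_k^{\rm ini}\le\max\{\sigma_{\rm low},\gamma_2\sigma_{\rm d}\}$ for all $k$. The first inequality in (7) does not depend on the updating rule, and it gives $\sigma_k\le\sigma_{\max}$.

The rest is the argument of [2]. If $\|\nabla f(x^{k+1})\|>\epsilon$, then (2) and Assumption A1 give $\|s^k\|^p>\epsilon/(\xi_2+\theta+\sigma_{\max})$. Summing (4) over these iterations yields the bound on $N(\epsilon)$. For rule (5), the evaluations are counted by Lemma 1. For rule (17), iteration $k$ uses at most $\ell_k+2$ evaluations, and $\sum_{k<N}\ell_k=\log_{\gamma_2}(\sigma_N^{\rm ini}/\sigma_{\rm low})+N|\log_{\gamma_2}\gamma_1|=O(N+1)$. □

## 6 Conclusions

We determined the worst-case exponent of [2, Algorithm 4.1], with the Euclidean norm, on fixed functions that are bounded below and have a Lipschitz continuous $p$-th derivative. When $\gamma_1\gamma_2^{J-1}>1$, it equals $(p+1)/p$ for $p\le3$ and $(p+1)^2/(4p)$ for $p\ge4$. The third-order method implemented in [2] therefore keeps its $O(\epsilon^{-4/3})$ guarantee under the Lipschitz assumption, and raising the order can only make the guarantee worse. Rule (17) removes this limitation while keeping both the step control and the warm start. The variant without warm start, [2, Algorithm 2.1], is not affected by our examples.

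Two questions remain. The upper and lower bounds differ by a logarithmic factor. Also, the examples with growing $\sigma_k$ rely on global minimizers of the models, whereas the experiments in [2] use a local solver. We do not know the worst-case exponent for $p\ge4$ when the steps come from a specific local solver started at $s=0$.
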